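# POLYNOMIAL-TIME DECOMPOSITION OF A TENSOR WITH ONE LONG DIMENSION IN GENERIC THIN OR DENSE RANK-$(L_r,M_r,N_r)$ TERMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We reduce Block Component Decompositions of a complex $I\times J\times K$ tensor in generic rank-$(L_r,M_r,N_r)$ terms to Joint Block Diagonalization (JBD), requiring full column rank of only one factor matrix. Fix $\varepsilon>0$ and put $\rho=\sum_rN_r/(IJ)$. Assume that $\sum_rN_r\le K$, that $\rho\le1-\varepsilon$, that $L_r/I$ and $M_r/J$ are below a constant depending on $\varepsilon$, and that no term has rank $(2,2,2)$. Assume also that every term is *thin*, $\min(L_r,M_r)\le1/\varepsilon$, or *dense*, $N_r/(L_rM_r)\ge\rho+\varepsilon$. Then the decomposition is unique, and it can be computed in exact arithmetic from null spaces of polynomial size and one eigenvalue decomposition. The sizes of the terms may be unbounded, unequal and unknown. No decomposition with $\rho>1$ is unique, and for large terms the density threshold is asymptotically exact for our reduction. We also give a non-asymptotic bound and an application to blind CDMA separation.

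## I. INTRODUCTION

A Block Component Decomposition (BCD) of $\mathcal T\in\mathbb C^{I\times J\times K}$ in rank-$(L_r,M_r,N_r)$ terms [2] is an expression

$$\mathcal T=\sum_{r=1}^R\mathcal T_r,\qquad \mathcal T_r=\sum_{n=1}^{N_r}(\mathbf A_r\mathbf D_{rn}\mathbf B_r^T)\circ\mathbf c_{rn}.\tag{1}$$

Here $\mathbf A_r\in\mathbb C^{I\times L_r}$, $\mathbf B_r\in\mathbb C^{J\times M_r}$ and $\mathbf C_r=[\mathbf c_{r1}\dots\mathbf c_{rN_r}]$ have full column rank. The matrices $\mathbf D_{rn}$ are the slices of a *core* of multilinear rank $(L_r,M_r,N_r)$, so each of these three numbers is at most the product of the other two. The factor matrices are $\mathbf A=[\mathbf A_1\dots\mathbf A_R]$ and, likewise, $\mathbf B$ and $\mathbf C$. PARAFAC is the case $(1,1,1)$. Up to the order of the modes, the BCD-$(L,L,1)$ is the case $(L,1,L)$.

The decomposition is *essentially unique* if every expression of $\mathcal T$ as a sum of $R$ terms of multilinear ranks at most $(L_r,M_r,N_r)$ consists of the same tensors $\mathcal T_r$. A property is *generic* if it holds outside a proper algebraic subset of the parameter space.

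De Lathauwer [3] used a rank-1 detecting map to reduce PARAFAC with one long dimension to joint diagonalization. Nion and De Lathauwer [1] found that the same map reduces the BCD-$(L,L,1)$ to JBD, and conjectured its generic range. Domanov and De Lathauwer [4] allowed unequal sizes and proved generic uniqueness bounds. The corresponding range of their algorithm has to be verified for each format.

Unconditional polynomial-time guarantees in this regime concern $N_r=1$. Johnston, Lovitz and Vijayaraghavan [5] reach $R\approx IJ/4$ for PARAFAC, and a smaller fraction of $IJ$ for fixed $L_r=M_r$. Dastidar, Weicht and Wein [6] reach $R\approx IJ/2$ for PARAFAC. When all three ranks exceed one, the closed-form methods known to us [2], [7], [8] need two factor matrices of full column rank, which forces $R\le\max(I,J)$.

We ask whether the link found in [1] exists for general terms. The slices of such a term need not span any rank-1 matrix, and detecting the term by minors requires a degree that grows with its size. Let $E_r$ be the span of the matrices $\mathbf A_r\mathbf D_{rn}\mathbf B_r^T$, and put

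$$\bar N=\sum_rN_r,\qquad \rho=\frac{\bar N}{IJ},\qquad\theta_r=\frac{N_r}{L_rM_r}.$$

We work under the counterparts of the two assumptions of [1]:

- (A1) $\bar N\le K$ and $\mathbf C$ has full column rank;
- (A2) the sum $E=E_1+\dots+E_R$ is direct.

Assumption (A2), and hence $\rho\le1$, is necessary for uniqueness. Indeed, if $\sum_re_r=0$ with $e_r\in E_r$, we may add $e_r\circ\mathbf c$ to each $\mathcal T_r$, for any $\mathbf c$.

Our contributions are as follows.

- i) Under deterministic conditions, we reduce (1) to a JBD problem and solve it in closed form (Theorem 2).
- ii) We prove that these conditions hold generically up to $\rho=1-\varepsilon$, at polynomial cost for fixed $\varepsilon$. The terms must be thin or dense, small relative to $I$ and $J$, and not of rank $(2,2,2)$ (Theorem 3). Theorem 4 gives an explicit bound.
- iii) We show that for large terms, $\theta_r=\rho$ is the threshold of this reduction (Theorem 5).
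- iv) We apply the results to CDMA, underdetermined JBD and fourth-order tensors.

Several ingredients come from earlier work. Our detecting maps are Young flattenings in the sense of Landsberg and Ottaviani [9]. Special cases are closely related to the PARAFAC algorithm of Telen and Vannieuwenhoven [10] and to the support minors equations for MinRank [11]. Kothari, Moitra and Wein [12] used rank additivity of a flattening to compute PARAFAC. Splitting a space by an algebra of endomorphisms is standard [8], [13]. What we add is the closure operation of Section II and the analysis of Section IV.

## II. LINK BETWEEN THE BCD-$(L_r,M_r,N_r)$ AND JOINT BLOCK DIAGONALIZATION

Put $V=\mathbb C^I$ and $U=\mathbb C^J$, and identify $ab^T$ with $a\otimes b$. For a subspace $F\subset V\otimes U$, let $\operatorname{col}F$ and $\operatorname{row}F$ be the smallest subspaces with $F\subset\operatorname{col}F\otimes\operatorname{row}F$. Write $A_r=\operatorname{col}E_r$ and $B_r=\operatorname{row}E_r$. The orthogonal projector onto a subspace $B$ is $\Pi_B$.

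By (A1) and (A2), $E$ is the span of the $K$ frontal slices of $\mathcal T$. Let $P_r:E\to E_r$ be the projections of the direct sum. Applying $P_r$ to each slice gives $\mathcal T_r$, so it suffices to find the $E_r$.

We start with a tool that detects membership of a subspace. A *test* is a pair $(m,k)$ of positive integers with $m<\min(I,J)$. Its *degree* and *threshold* are

$$d=mk+1,\qquad\kappa=\frac{k}{k+m}.$$

For an $m$-dimensional subspace $G\subset U$ with basis $g_1,\dots,g_m$, put $x_G=(g_1\wedge\dots\wedge g_m)^{\otimes k}\in U^{\otimes mk}$. Let $X(B)$ be the span of the $x_G$ with $G\subset B$, and let $X=X(U)$. Number the factors of $U^{\otimes d}$ from $0$ to $mk$, and let $\tau_i$ exchange factors $0$ and $i$.

**Theorem 1.** *The map*

$$\Phi=\frac1{k+m}\Big(k-\sum_{i=1}^{mk}\tau_i\Big)$$

*is an orthogonal projector of $U\otimes X$ and commutes with $GL(U)$. For a unit vector $u$ and $x\in X$,*

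$$\|\Phi(u\otimes x)\|^2=\kappa\|x\|^2-\frac1{k+m}\sum_{i=1}^{mk}\|(uu^H)_i\,x\|^2,\tag{2}$$

*where $(\cdot)_i$ acts on factor $i$. Moreover, $\Phi(u\otimes x_G)=0$ if and only if $u\in G$.*

*Proof.* We use standard facts on $GL(U)$-modules [14]. The space $X$ is spanned by the orbit of a highest weight vector, so it is irreducible, with a diagram of $m$ rows of length $k$. By Pieri's rule, $U\otimes X$ has two irreducible components, obtained by adding a box to row $1$ or to row $m+1$.

The Hermitian operator $\sum_i\tau_i$ is one half of the Casimir operator of $U\otimes X$ minus one half of those of $U$ and $X$. The Casimir eigenvalue for a diagram $\lambda$ is $\sum_i\lambda_i(\lambda_i+J+1-2i)$. Hence $\sum_i\tau_i$ acts on the two components as $k$ and $-m$. This proves the first claim, and expanding $\langle u\otimes x,\Phi(u\otimes x)\rangle$ gives (2).

If $u\in G$, then $u\wedge g_1\wedge\dots\wedge g_m=0$. This says that the $m$ exchanges belonging to any one wedge factor sum to the identity on $u\otimes x_G$. Hence $\Phi(u\otimes x_G)=0$. For the converse, apply (2) to the component of $u$ orthogonal to $G$. ■

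For a subspace $F\subset V\otimes U$, define

$$\begin{aligned}
\mathcal S(F)&=\{e\mapsto e^T\alpha:\ \alpha\in\mathbb C^I\}\subset\operatorname{Hom}(F,U),\\
\mathcal K(F)&=\{z\in F\otimes X:\ (1_V\otimes\Phi)z=0\},\\
\operatorname{cl}(F)&=\{S\in\operatorname{Hom}(F,U):\ \Phi(S\otimes1)z=0\ \text{ for all }z\in\mathcal K(F)\}.
\end{aligned}\tag{3}$$

The space $\mathcal S(F)$ is spanned by the horizontal slices of the tensor formed by a basis of $F$. Its dimension is $\dim\operatorname{col}F$. The kernel $\mathcal K(F)$ records relations that these slices satisfy, and the *closure* $\operatorname{cl}(F)\supset\mathcal S(F)$ consists of all slices that satisfy the same relations. When a finite list of tests is used, $\operatorname{cl}(F)$ denotes the intersection of their closures. We call $F$ *closed* if $\operatorname{cl}(F)=\mathcal S(F)$.

We impose the following conditions on the $E_r$, and also on their transposes $E_r^T\subset U\otimes V$:

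- (A3) for every test in the list, the spaces $(1\otimes\Phi)(E_r\otimes X)$ are linearly independent;
- (A4) every $E_r$ is closed;
- (A5) $B_r\cap B_s=0$ for $r\ne s$.

By (A3), $\mathcal K(E)=\bigoplus_r\mathcal K(E_r)$. Together with (A4), this gives

$$\operatorname{cl}(E)=\bigoplus_r\mathcal S(E_r)P_r.\tag{4}$$

The left side is computable from $\mathcal T$. It turns the $I$ observed slices into $\sum_rL_r$ independent ones, as if $\mathbf A$ had full column rank.

Now identify $E^T$ with $E$ by transposition, and consider the algebra

$$\mathcal Z=\{Z\in\operatorname{End}(E):\ \operatorname{cl}(E)Z\subset\operatorname{cl}(E),\ \ \operatorname{cl}(E^T)Z\subset\operatorname{cl}(E^T)\}.\tag{5}$$

By (4), it contains every $P_r$. Take $Z\in\mathcal Z$, $S\in\mathcal S(E_r)$ and $s\ne r$. By (4), the restriction of $SP_rZ$ to $E_s$ has values in $B_s\cap B_r=0$. The maps in $\mathcal S(E_r)$ have no common kernel, so $P_rZP_s=0$. A basis of $\mathcal Z$ therefore consists of $\bar N\times\bar N$ matrices

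$$\mathbf Z_n=\mathbf W\cdot\operatorname{blockdiag}(\mathbf Z_{n1},\dots,\mathbf Z_{nR})\cdot\mathbf W^{-1},\tag{6}$$

where the $r$th block of columns of $\mathbf W$ is a basis of $E_r$. This is a JBD problem.

## III. A CLOSED-FORM SOLUTION TO THE JBD PROBLEM

Say that $F$ *splits* if $F=F_1\oplus F_2$, with $F_1,F_2\neq0$, $\operatorname{col}F_1\cap\operatorname{col}F_2=0$ and $\operatorname{row}F_1\cap\operatorname{row}F_2=0$. This means that the core is itself block diagonal in suitable bases. Our last condition is:

- (A6) no $E_r$ splits.

**Theorem 2.** *Under (A1)–(A6), the generalized eigenspaces of a generic $Z\in\mathcal Z$ are $E_1,\dots,E_R$.*

*Proof.* Suppose that some $Z\in\mathcal Z$ has two eigenvalues on $E_r$. A spectral projector of $Z|_{E_r}$, extended by zero, is a polynomial in $ZP_r$ and $P_r$. It therefore lies in $\mathcal Z$, and it gives a nontrivial decomposition $E_r=F_1\oplus F_2$.

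Since $\mathcal S(E_r)$ is stable under composition with this projector, the restriction map $\mathcal S(E_r)\to\mathcal S(F_1)\oplus\mathcal S(F_2)$ is bijective. Comparing dimensions gives $\operatorname{col}F_1\cap\operatorname{col}F_2=0$. The transposed argument gives the same for rows, contrary to (A6).

Thus the only eigenvalue of $Z$ on $E_r$ is $\operatorname{tr}(ZP_r)/N_r$. These $R$ linear functions of $Z$ are distinct because every $P_r$ lies in $\mathcal Z$. They take distinct values at a generic $Z$. ■

The algorithm has four steps.

1. Compute a basis of $E$.
2. Solve the linear systems (3), for $E$ and $E^T$, and then the linear system (5).
3. Compute the generalized eigenspaces of a random element of $\mathcal Z$.
4. Project the frontal slices of $\mathcal T$ onto these spaces.

A basis of $X$ is obtained from a Young symmetrizer. If $d$ is the largest degree in the list, the cost is $K(IJ)^{O(d)}$ arithmetic operations and one Eigenvalue Decomposition (EVD), all taken to be exact. The number of terms and their sizes are part of the output.

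## IV. UNIQUENESS AND GENERIC RANGE OF THE REDUCTION

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are $\delta>0$ and $c$ with the following property. Suppose that*

$$\bar N\le\min\big(K,(1-\varepsilon)IJ\big),$$

*and that every $r$ satisfies $L_r\le\delta I$, $M_r\le\delta J$, $(L_r,M_r,N_r)\ne(2,2,2)$, and*

$$\min(L_r,M_r)\le1/\varepsilon\quad\text{or}\quad\theta_r\ge\rho+\varepsilon.\tag{7}$$

*Then (A1)–(A6) hold generically, for two tests that depend only on $\varepsilon$ and $\rho$. The generic decomposition (1) is essentially unique and is computed with $K(IJ)^c$ operations and one EVD.*

For terms of a common rank $(L,M,N)$, and subject to the other hypotheses, this allows $R\le(1-\varepsilon)IJ/N$ if $\min(L,M)\le1/\varepsilon$. Applied with $\varepsilon^2$ in place of $\varepsilon$, it allows $R\le(1-\varepsilon)IJ/(LM)$ if $N\ge\varepsilon LM$. The exponent does not depend on $L$, $M$ or $N$.

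The exception $(2,2,2)$ is needed. A generic term of this rank is a sum of two rank-1 tensors, and two such terms can exchange summands.

**Theorem 4.** *Let $m\ge1$, $\bar N\le K$ and*

$$\sum_rL_rM_r\le\frac{IJ}{m+1}-\max_r\max(JL_r,IM_r).\tag{8}$$

*Suppose that no term has rank $(2,2,2)$, and that every term with $\min(L_r,M_r)>m$ satisfies*

$$\Big\lfloor\frac{N_r-L_r}{M_r-1}\Big\rfloor\ge\frac{L_r}{m+1},\qquad\Big\lfloor\frac{N_r-M_r}{L_r-1}\Big\rfloor\ge\frac{M_r}{m+1}.$$

*Then the generic decomposition (1) is essentially unique and is computed by the single test $(m,1)$.*

For example, the test $(1,1)$, of degree 2, recovers 40 generic rank-$(4,4,10)$ terms from a $40\times40\times400$ tensor. Full column rank of $\mathbf A$ or $\mathbf B$ would allow 10.

We first treat (A4) and (A6), which concern one term at a time, and then (A2) and (A3).

### A. A single term

In this subsection, $F$ has dimension $N$, and $A=\operatorname{col}F$ and $B=\operatorname{row}F$ have dimensions $L$ and $M$. "Generic" refers to the Grassmannian of $N$-dimensional subspaces of $A\otimes B$.

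**Lemma 1.** *The space $F$ is closed for the test $(m,k)$ in each of the following cases:*

- *(a) $M\le m$;*
- *(b) $N=LM$;*
- *(c) $F$ is generic and $L\le m$;*
- *(d) $F$ is generic, $M>m$, and $n:=\lfloor(N-L)/(M-1)\rfloor\ge\kappa(L+y-1)$. Here $y=d!$ in general, and one may take $y=1$ if $k=1$.*

*Proof.* Let $S\in\operatorname{cl}(F)$, and let $e\in F$ have rank at most $m$. For every $m$-dimensional $G\supset\operatorname{row}e$, Theorem 1 gives $e\otimes x_G\in\mathcal K(F)$, and then $Se\in G$. Intersecting these spaces $G$ yields

$$Se\in\operatorname{row}e.\tag{9}$$

If $M>m$, the spaces $G\subset B$ already suffice for (9).

*(a)* By (9), $\operatorname{cl}(F)\subset\operatorname{Hom}(F,B)$. Fix $G\supset B$ and $u\notin G$. For a linear form $\beta$ on $U$, put $g_t=1+t\,u\beta$. For $b\in B$ and small $t$ we have $\Phi(g_tb\otimes g_tx_G)=0$. Differentiating at $t=0$ gives a vector $x_\beta\in X$ such that

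$$\Phi(b\otimes x_\beta)=-\beta(b)\,\Phi(u\otimes x_G)\qquad(b\in B).$$

Every linear form on $\operatorname{Hom}(F,B)$ can be written as $\ell(S)=\sum_i\beta_i(Se_i)$. For $z=\sum_ie_i\otimes x_{\beta_i}$ we obtain

$$\Phi(S\otimes1)z=-\ell(S)\,\Phi(u\otimes x_G).$$

If $\ell$ vanishes on $\mathcal S(F)$, then $z\in\mathcal K(F)$, and so $\ell$ vanishes on $\operatorname{cl}(F)$. The two spaces are therefore equal.

*(b)* We treat, more generally, spaces of the form

$$F_0=\bigoplus_{j=1}^MV_j\otimes b_j,\qquad V_1=A,\quad V_j\subset A,\tag{10}$$

where $b_1,\dots,b_M$ is an orthonormal basis of $B$. By (9), $S(a\otimes b_j)=\alpha_j(a)b_j$ for linear forms $\alpha_j$ on $V_j$. Applying (9) to $a\otimes(b_1+b_j)$ shows that $\alpha_j=\alpha_1$ on $V_j$. Hence $S\in\mathcal S(F_0)$.

*(c)* By (a), we may assume $M>m\ge L$. Then $N\ge2$, since $M\le LN$. The matrices of rank less than $L$ form a cone of codimension $M-L+1\ge2$ in $A\otimes B$, so they have codimension at least 2 in a generic $F$.

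Outside this set, (9) gives $Se=e^T\alpha(e)$ for a unique $\alpha(e)\in A^*$. The function $\alpha$ is holomorphic and homogeneous of degree zero. By Riemann's second extension theorem it extends holomorphically to $F$. Continuity at the origin makes it constant.

*(d)* Choose $F_0$ as in (10), of dimension $N$, so that each $V_j$ contains $n$ generic vectors $v_{j1},\dots,v_{jn}\in A$. This is possible because $n(M-1)\le N-L\le L(M-1)$. Put $Y=\Phi(B\otimes X(B))$. We claim that

$$1\otimes\Phi:\ F\otimes X(B)\longrightarrow A\otimes Y\tag{11}$$

is onto for $F=F_0$.

Define $\Phi_j:X(B)\to Y$ by $\Phi_jx=\Phi(b_j\otimes x)$. Theorem 1 gives $\sum_j\Phi_j\Phi_j^H=1_Y$ and $\|\Phi_j\|^2\le\kappa$. Rescaling the $b_j$ decomposes $Y$ into weight spaces $Y_w$ of dimension at most $y$; for $k=1$ we have $Y=\Lambda^{m+1}B$.

The span of all $v_{js}\otimes\Phi_jx$ is invariant under these rescalings. If it is not $A\otimes Y$, there are a weight $w$ and a nonzero linear map $\psi:A\to Y_w^*$ with

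$$\Phi_j^T\psi(v_{js})=0\quad\text{for all }j,s.\tag{12}$$

Let $\psi$ have rank $z$ and image $\Omega$. Then

$$z=\sum_j\|\Phi_j^T|_\Omega\|_{\mathrm{Frob}}^2\le\kappa\sum_j\dim\Phi_j^T\Omega.$$

For fixed $\psi$, (12) thus imposes at least $nz/\kappa\ge z(L+y-1)$ independent linear conditions on the $v_{js}$. Up to scale, the maps $\psi$ of rank $z$ depend on at most $z(L+y-z)-1$ parameters. Hence generic $v_{js}$ admit no such $\psi$, which proves the claim.

On the Zariski open set where (11) is onto, its kernels form a vector bundle. The dimension of the space of $S\in\operatorname{Hom}(F,U)$ for which $\Phi(S\otimes1)$ annihilates this kernel is therefore upper semicontinuous. At $F_0$ it equals $L$, because the proof of (b) needs only $G\subset B$. Hence $\dim\operatorname{cl}(F)\le L=\dim\mathcal S(F)$ for generic $F$. ■

**Lemma 2.** *A generic $F$ does not split unless $(L,M,N)=(2,2,2)$.*

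*Proof.* Suppose that the two parts have ranks $(l_i,m_i,n_i)$, $i=1,2$. Such spaces $F$ depend on at most $2l_1l_2+2m_1m_2+\sum_in_i(l_im_i-n_i)$ parameters. Subtracting this from the dimension $N(LM-N)$ of the Grassmannian gives

$$\sum_{(i,j)=(1,2),(2,1)}\big[l_j(m_in_i-l_i)+m_j(l_in_i-m_i)+n_j(l_im_i-n_i)\big].$$

Every parenthesis is nonnegative, because $(l_i,m_i,n_i)$ is a multilinear rank. They all vanish only if all six ranks equal 1. ■

### B. Independence of the terms

**Lemma 3.** *Let $Y_1,\dots,Y_s$ be subspaces of an inner product space of dimension at most $y$, with $\|\sum_t\Pi_{Y_t}\|\le h$. If $I\ge h+y$, then the spaces $a_t\otimes Y_t$ are independent for generic $a_t\in\mathbb C^I$.*

*Proof.* Consider tuples of vectors $w_t\in Y_t$ whose span $\Omega$ has dimension $z\ge1$. We have

$$\sum_t\dim(\Omega\cap Y_t)\le\sum_t\operatorname{tr}(\Pi_\Omega\Pi_{Y_t})\le hz.$$

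These tuples therefore depend on at most $z(y-z)+hz<zI$ parameters. For each of them, the equation $\sum_ta_t\otimes w_t=0$ imposes $zI$ independent linear conditions on the $a_t$. Generic $a_t$ satisfy no such equation. ■

**Lemma 4.** *Fix a test, $\varepsilon\in(0,1)$ and $\Gamma\ge1$. There is $\delta>0$ such that, if*

$$L_r\le\delta I,\qquad M_r\le\delta J,\qquad\sum_rL_rM_r\le\Gamma IJ,\qquad\rho\le\kappa-\varepsilon,$$

*then (A2) and (A3) hold for arbitrary cores and generic $\mathbf A$, $\mathbf B$.*

*Proof.* By symmetry it suffices to treat the $E_r$, without their transposes. Note that $I,J\ge1/\delta$.

*Step 1: reduction to coordinate cores.* Let $H(B)\subset U^{\otimes d}$ be spanned by the products with at least two factors in $B$. For any subspace $F\subset A\otimes B$, put

$$Q(A,B,F)=(1\otimes\Phi)(F\otimes X)+A\otimes H(B).$$

Use $U=B\oplus B^\perp$ to grade tensors by the number of factors in $B$. The map $\Phi$ preserves this grading, and the part of $X$ of degree zero is $X(B^\perp)$. By (2), $\kappa^{-1/2}\Phi$ is an isometry on $b\otimes X(B^\perp)$ for each unit $b\in B$. For orthogonal vectors $b$, the images are orthogonal. Hence

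$$Q(A,B,F)=(1\otimes\Phi)\big(F\otimes X(B^\perp)\big)\oplus\big(A\otimes H(B)\big),$$

and the dimension of this space depends only on those of $A$, $B$ and $F$. Independence of the spaces $Q_r=Q(A_r,B_r,E_r)$ is therefore a Zariski open condition on the triples $(A_r,B_r,E_r)$.

This condition implies (A3). It also implies (A2): if $\sum_re_r=0$, then $(1\otimes\Phi)(e_r\otimes x)=0$ for all $r$ and $x$, and a nonzero $x\in X(B_r^\perp)$ gives $e_r=0$.

Let $a_{rl}$ and $b_{rp}$ be the columns of $\mathbf A_r$ and $\mathbf B_r$. Multiply them by powers of $t$ so that the products $a_{rl}\otimes b_{rp}$ receive distinct exponents. As $t\to0$, the space $E_r$ tends to

$$\operatorname{span}\{a_{rl}\otimes b_{rp}:(l,p)\in\Lambda_r\},\qquad|\Lambda_r|=N_r,\tag{13}$$

where $\Lambda_r$ depends only on the core and the exponents. By openness, it suffices to find one choice of full-column-rank $\mathbf A_r$, $\mathbf B_r$ for which the $Q_r$ belonging to (13) are independent.

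If each $\mathbf B_r$ has orthonormal columns, then $Q_r=\sum_la_{rl}\otimes Y_{rl}$, where

$$Y_{rl}=H(B_r)\oplus\bigoplus_{p:\,(l,p)\in\Lambda_r}\Phi\big(b_{rp}\otimes X(B_r^\perp)\big)$$

is an orthogonal sum. Extend $\Phi$ by zero to an orthogonal projector of $U^{\otimes d}$. The projector onto the summand indexed by $p$ is at most $\kappa^{-1}\Phi(b_{rp}b_{rp}^H\otimes1)\Phi$. Also, $\Pi_{H(B)}\le\sum_{i<i'}(\Pi_B)_i(\Pi_B)_{i'}$. Consequently,

$$\Big\|\sum_{r,l}\Pi_{Y_{rl}}\Big\|\le\frac1\kappa\Big\|\sum_r\sum_{(l,p)\in\Lambda_r}b_{rp}b_{rp}^H\Big\|+\binom d2\Big\|\sum_rL_r\,\Pi_{B_r}\otimes\Pi_{B_r}\Big\|.\tag{14}$$

*Step 2: choice of $\mathbf B$.* Put $\eta=\varepsilon/(2\Gamma)$ and fix an odd prime $q\ge4d^2/(\eta\varepsilon)$. For $\gamma=(\gamma_1,\gamma_2)\in\mathbb F_q^2$, let $u_\gamma\in\mathbb C^q$ be the chirp vector [15] with entries

$$q^{-1/2}\exp\big(2\pi\mathrm i(\gamma_1t^2+\gamma_2t)/q\big),\qquad t\in\mathbb F_q.$$

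Summing over characters gives

$$\sum_\gamma u_\gamma u_\gamma^H=q\cdot1,\qquad\Big\|\sum_\gamma(u_\gamma u_\gamma^H)^{\otimes2}\Big\|\le2.\tag{15}$$

Indeed, the entry $((t_1,t_2),(t_3,t_4))$ of the second matrix is 1 if $\{t_1,t_2\}=\{t_3,t_4\}$, and 0 otherwise.

Let $\nu=\lfloor J/q\rfloor$, let $f_1,\dots,f_\nu$ be the standard basis of $\mathbb C^\nu$, and view $\mathbb C^\nu\otimes\mathbb C^q$ as a coordinate subspace of $U$. We take

$$b_{rp}=f_{j(r,p)}\otimes u_{\gamma(r)},$$

with $j(r,\cdot)$ injective. For small $\delta$ we have $M_r\le\nu$.

To choose $\gamma(r)$ and $j(r,p)$, give column $(r,p)$ the load $|\{l:(l,p)\in\Lambda_r\}|+\eta L_r$. A column has load at most $2\delta I$, a term has load at most $2\delta^2IJ$, and the total load is at most $(\kappa-\varepsilon/2)IJ$.

Assign each term in turn to the least loaded $\gamma$. Within that $\gamma$, pad its list of column loads with zeros to length $\nu$, and match larger loads to less loaded indices $j$. The loads of two indices then never differ by more than $2\delta I$. Every pair $(j,\gamma)$ ends with load at most

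$$\lambda=\frac{IJ}{\nu}\Big(\frac{\kappa-\varepsilon/2}{q^2}+2\delta^2\Big)+2\delta I.$$

*Step 3: choice of $\mathbf A$.* The first matrix on the right of (14) is block diagonal in $j$. By (15), its norm is at most $q\lambda$. The second is block diagonal in pairs $(j,j')$. The terms that use a given $(j,\gamma)$ have $\sum L_r\le\lambda/\eta$, so its norm is at most $2\lambda/\eta$. As $\delta\to0$ with $q$ fixed, (14) is therefore at most

$$h=q\lambda\Big(\frac1\kappa+\frac{d^2}{\eta q}\Big)\le\Big(1-\frac\varepsilon4+o(1)\Big)I.$$

All $Y_{rl}$ are invariant under separate rescalings of the spaces $f_j\otimes\mathbb C^q$ and of the span of the remaining coordinates. The corresponding weight spaces of $U^{\otimes d}$ are orthogonal and have dimension at most $y=d!\,q^d$, which does not depend on $J$. For small $\delta$ we have $h+y\le I$. Lemma 3, applied in each weight space, shows that the spaces $a_{rl}\otimes Y_{rl}$ are independent for generic $a_{rl}$. ■

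### C. Proofs of the generic bounds

*Proof of Theorem 3.* Put $s=\lceil3/\varepsilon\rceil$. Choose an integer $k$ with

$$\rho+\varepsilon/3\le k/s\le\rho+2\varepsilon/3,$$

and put $m=s-k\ge1$, $d=mk+1$ and $t=\lceil6\,d!/\varepsilon\rceil$. We use the tests $(m,k)$ and $(tm,tk)$, which both have threshold $\kappa=k/s$. Only finitely many tests arise for a given $\varepsilon$, so the constants below depend only on $\varepsilon$.

If $M_r\le1/\varepsilon$, then $L_rM_r\le M_r^2N_r\le N_r/\varepsilon^2$. The same bound holds in the other cases of (7). Lemma 4, with $\varepsilon/3$ in place of $\varepsilon$ and $\Gamma=\varepsilon^{-2}$, gives (A2) and (A3). Conditions (A1) and (A5) are generic once $\delta\le1/2$, and Lemma 2 gives (A6).

It remains to check (A4). If $\min(L_r,M_r)\le tm$, then $E_r$ and $E_r^T$ are closed for the second test, by Lemma 1(a) and (c). Otherwise $L_r,M_r>tm\ge6\,d!/\varepsilon$, and (7) gives $\theta_r\ge\kappa+\varepsilon/3$. Then

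$$\Big\lfloor\frac{N_r-L_r}{M_r-1}\Big\rfloor\ge\theta_rL_r-\frac{L_r}{M_r}-1\ge\kappa L_r+\frac{\varepsilon L_r}6-1\ge\kappa(L_r+d!-1).$$

By Lemma 1(d), $E_r$ is closed for the first test, and by symmetry so is $E_r^T$. Theorem 2 now computes the decomposition.

For uniqueness we must also exclude competing decompositions that violate (A1)–(A6). Let $\mathcal P$ be the irreducible variety of $R$-tuples of tensors of multilinear ranks at most $(L_r,M_r,N_r)$, and let $\sigma$ be the sum map. Our conditions hold on a dense open subset $\mathcal P^\circ$.

By Theorem 2, two points of $\mathcal P^\circ$ with the same sum differ by a permutation. Hence

$$\dim\sigma(\mathcal P)=\dim\mathcal P>\dim\sigma(\mathcal P\setminus\mathcal P^\circ).$$

A generic $\mathcal T$ thus has all its decompositions in $\mathcal P^\circ$, and they agree up to order. ■

*Proof of Theorem 4.* Inequality (8) implies $(m+1)L_r<I$ and $(m+1)M_r<J$. So $(m,1)$ is a test, and (A5) is generic. Lemmas 1 and 2 give (A4) and (A6).

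For $k=1$, $\Phi$ is a multiple of the wedge product $U\otimes\Lambda^mU\to\Lambda^{m+1}U$. For each $r$ in turn, let $\mathbf B_r$ consist of the $M_r$ least loaded coordinate vectors, and add $L_r$ to their loads. By (8), every final load is at most

$$\frac1J\sum_rL_rM_r+\max_rL_r\le\frac I{m+1}.$$

Fix a coordinate basis vector of $\Lambda^{m+1}U$. Its coefficient in an element of $(1\otimes\Phi)(E_r\otimes X)$ lies in $A_r$, and is zero unless $\mathbf B_r$ uses one of its $m+1$ coordinates. The spaces $A_r$ concerned have total dimension at most $I$, so they are generically independent. This proves (A3) for our choice of $\mathbf B$. The same argument with one coordinate proves (A2).

For fixed cores, the dimensions of the individual spaces in (A2) and (A3) do not depend on the full-column-rank matrices $\mathbf A_r$, $\mathbf B_r$. Both conditions are therefore open, and hence generic. The transposed case is symmetric. Uniqueness follows as in Theorem 3. ■

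### D. Sharpness of the density condition

**Theorem 5.** *Fix a finite list of tests and $\varepsilon>0$. There are $\delta>0$ and $L_0$ with the following property. Suppose that $M_r\le\delta J$ for all $r$, and that some term has a generic core, $\min(L_r,M_r)\ge L_0$ and $\theta_r\le\rho-2\varepsilon$. Then (A3) and (A4) do not both hold.*

*Proof.* Summing (2) over an orthonormal basis of a $q$-dimensional subspace of $U$ gives

$$\kappa(q-m)\|x\|^2\le\sum_u\|\Phi(u\otimes x)\|^2\le\kappa q\|x\|^2.\tag{16}$$

In particular, $\operatorname{rank}\Phi=\operatorname{tr}\Phi\le\kappa J\dim X$. If (A3) holds, then

$$\sum_rN_r\dim X(B_r^\perp)\le\kappa IJ\dim X.$$

Since $\dim X(\mathbb C^j)$ is a polynomial in $j$, the ratios $\dim X(B_r^\perp)/\dim X$ tend to 1 as $\delta\to0$. For small $\delta$, every test in the list thus has $\rho\le\kappa+\varepsilon$. The given term, of rank $(L,M,N)$ and with column and row spaces $A$ and $B$, then has $N\le(\kappa-\varepsilon)LM$.

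We show that its kernel $\mathcal K$ is zero for every test. Its closure then has dimension $NJ>NM\ge L$, so (A4) fails.

Put $q=\lceil(m+1)/\varepsilon\rceil$ and $y=d!(2q)^d$, and take $L_0\ge y+2$. Split $B$ orthogonally into spaces $U_j$ of dimensions $q_j\in[q,2q)$, and split $B^\perp$ into lines. Choose $n_j=\lceil(\kappa-\varepsilon)Lq_j\rceil$ generic elements $e_{js}\in A\otimes U_j$. Consider a nontrivial relation

$$\sum_{j,s}(1\otimes\Phi)(e_{js}\otimes x_{js})=0.$$

By rescaling the summands of $U$, we may assume that for each $j$ the $x_{js}$ lie in one weight space, of dimension at most $y$. Let them span $\Omega_j$, of dimension $z_j$. Such tuples $(x_{js})$ depend on at most $\sum_jz_j(n_j+y)$ parameters.

For a fixed tuple, the relation imposes $L\dim\Phi(\bigoplus_jU_j\otimes\Omega_j)$ independent linear conditions on the $e_{js}$. The rank of a contraction is at least its squared Frobenius norm. By (16), the number of conditions is therefore at least $\sum_jz_jL\kappa(q_j-m)$. Finally,

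$$L\kappa(q_j-m)-n_j\ge L(\varepsilon q-m)-1\ge L-1>y.$$

Generic $e_{js}$ thus admit no relation. They span a space of dimension at least $N$ with $\mathcal K=0$. This property passes to subspaces and is open, so it holds for a generic core. ■

## V. APPLICATIONS

Conditions (A2)–(A6) do not involve $\mathbf C$. The algorithm therefore works for every $\mathbf C$ of full column rank, including structured ones. Below, $\delta$ is a sufficiently small constant depending on $\varepsilon$.

*Blind DS-CDMA separation.* The model in [1] confines reflections to the far field. In the more general model of [16], each user reaches the array along $P$ paths with different angles, with interference over $L$ symbols. Take spreading factor $I\ge LP$, $J$ antennas and $K$ symbols. A user then contributes a rank-$(LP,P,L)$ term, and $\mathbf C_r$ is its Toeplitz symbol matrix.

Suppose that the channel coefficients and antenna responses are generic, that $\mathbf C$ has full column rank, and that $P\le\min(1/\varepsilon,\delta J)$ and $LP\le\delta I$. By Theorem 3, the noise-free contributions are separated in closed form whenever

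$$RL\le(1-\varepsilon)IJ.$$

The case $P=1$ is that of [1]. In our notation, the range conjectured there is $L^2\binom R2\le\binom I2\binom J2$, which ends near $RL=IJ/\sqrt2$.

*Underdetermined JBD.* Suppose we observe $I\times I$ matrices $\mathbf A\mathbf\Delta_n\mathbf A^H$, where the $\mathbf\Delta_n$ span all block diagonal matrices with block sizes $L_r\le\delta I$. This is (1) with $\mathbf B=\bar{\mathbf A}$ and $\theta_r=1$. A nonzero polynomial in $(\mathbf A,\mathbf B)$ is nonzero at $(\mathbf A,\bar{\mathbf A})$ for almost every $\mathbf A$. Hence, if $\sum_rL_r^2\le(1-\varepsilon)I^2$, the column spaces of the $\mathbf A_r$ are recovered for almost every complex $\mathbf A$.

*Fourth-order tensors.* Consider $R\le(1-\varepsilon)n^2/L^2$ generic terms of multilinear rank $(L,L,L,L)$ in an $n\times n\times n\times n$ tensor, with $L\le\delta n$. Merging the last two modes gives rank-$(L,L,L^2)$ terms. Condition (A1) is then (A2) for the last two modes, and follows from Lemma 4. The terms are recovered in polynomial time, although no dimension is long.

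By Lemmas 1 and 4, one test suffices in each application. It is $(P,\lceil2P/\varepsilon\rceil)$ in the first and $(1,\lceil2/\varepsilon\rceil)$ in the other two.

## VI. CONCLUSION

The link between block component decompositions and JBD extends to terms whose three ranks are all unbounded. With one long dimension, generic thin or dense terms that are small relative to the tensor, and not of rank $(2,2,2)$, are unique and computable in polynomial time up to any fixed fraction below one of the necessary bound $\sum_rN_r\le IJ$.

The results concern exact data, and we have not analysed noise or run experiments. The constants in Theorem 3 deteriorate rapidly as $\varepsilon\to0$, so Theorem 4 is the relevant statement at moderate sizes. Our reduction uses different matrices from those of [1] and does not decide the rank conjecture made there. Large terms with $\theta_r$ below $\rho$ remain uncovered: Theorem 5 rules out any fixed list of our tests for them, but not other algorithms.
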